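# How Many Cells Does an Edge Flow Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient-free flow on the edges of a graph can be represented compactly by attaching 2-cells along simple cycles and assigning a potential to each cell. Hoppe and Schaub introduced the problem of finding few such cells and proved it NP-hard. We ask how many cells can be necessary. For simple graphs with at most $n$ nodes and $m$ edges, and relative error $\varepsilon\le1/4$, the worst-case number is
$$\Theta\Big(\min\Big\{m,\ n\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\}\Big).$$
Thus $O(n)$ cells reach any fixed accuracy, however dense the graph is. A deterministic polynomial-time algorithm attains the bound. We also obtain tight bounds for up to $1/\varepsilon$ simultaneous flows and for exact representations of integer flows. In contrast, the existing greedy algorithm with the maximum spanning tree heuristic can need $\Omega(n^2)$ cells to reach relative error $1/2$.

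## 1 Introduction

Traffic, payments and network packets are naturally recorded as flows along the edges of a graph. Topological signal processing describes the cyclic part of such data by lifting the graph to a complex, in which each 2-cell carries a constant flow around its boundary [3]. Hoppe and Schaub [1] allowed every simple cycle to serve as a cell, and asked for a small set of cells that approximates the observed flows. They proved that this *flow representation learning problem* is NP-hard and proposed a greedy algorithm. A faster heuristic followed in [2].

These works measure the error as a function of the number of cells. To interpret such a measurement, one should know how many cells suffice when the data have no structure at all. A cycle basis always suffices, but it may have $\Theta(n^2)$ elements. With triangles, quadratically many cells can be needed just to touch most edges. Long cells can do better, but they must be simple cycles of the given graph, and each carries only one number.

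In this paper, we determine the worst-case number of cells up to a constant factor. We contribute four results:

- Every gradient-free flow can be approximated to relative error $\varepsilon$ with $O(n\log(1/\varepsilon)/\log\log(1/\varepsilon))$ cells, which can be found in polynomial time.
- Every gradient-free integer flow with entries of absolute value at most $M\ge4$ is exactly an integer combination of $O(n\log M/\log\log M)$ cells.
- Both bounds are tight until they exceed the number of edges.
- The maximum spanning tree heuristic of [1] can exceed the worst-case optimum by a factor $\Omega(n)$.

### 1.1 Related work

**Flow and cycle decompositions.** Cáceres et al. [4] write an integer circulation with entries bounded by $M$ as a combination of $O(\log M)$ circulations with entries in $\{0,\pm1\}$. Each of these is a union of Eulerian digraphs, which Knierim, Larcher, Martinsson and Noever [5] decompose into $O(n\log n)$ directed cycles. This gives $O(n\log n\log M)$ cells, and $O(n\log n\log(n/\varepsilon))$ cells for real flows after rounding. These are the best general bounds, besides $m$, that we can extract from earlier work. Even a decomposition into $O(n)$ directed cycles, as conjectured by Bollobás and Scott [6], gives only $O(n\log M)$ in this way.

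Bai and Wu [7] recently proved the fractional version of that conjecture. It bounds the sum of the coefficients rather than their number. The Erdős–Gallai conjecture, proved in [8, 9], concerns decompositions that ignore orientations.

**The role of cancellation.** Decompositions whose cycles all follow the direction of the flow cannot achieve our bounds. To see this, take a digraph from [6], with all arcs $A\to B\to z\to A$ for two sets $A,B$ of size $M$ and a single node $z$. Put flow $1$ on the arcs from $A$ to $B$ and flow $M$ on the others. Every directed cycle is a triangle, so $M^2$ cycles are needed on $2M+1$ nodes.

**Proof techniques.** Repeatedly removing a node set with a small neighborhood along a path or cycle is the strategy of Bonamy et al. [10] and of Botler and Naia [11] for separating systems. They find the set by Pósa rotations, which place it on the path. We need it off the path, and combine Hall's marriage theorem with a standard invariant of depth-first search (see [12]). Our encoding of digits is a greedy relative of M. Hall's theorem on differences of permutations [13]. Saving a logarithm to match a counting bound is a classical theme of circuit complexity; see, e.g., [14].

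### 1.2 Outline

Sections 2 and 3 fix notation and state the problem. Section 4 describes the algorithm, and Section 5 gives the main theorems. Section 6 treats particular graphs and the greedy heuristic. Complete proofs are in the appendices.

## 2 Background and Preliminaries

Graphs are finite and simple, and logarithms have base two.

**Flows and cells.** Each edge of a graph $\mathcal G$ has a reference orientation, and $\mathbf B_1$ is the node-to-edge incidence matrix. Reversing an edge only flips the sign of one coordinate, so we may choose orientations freely. A *circulation* is a gradient-free flow, i.e., an element of $\ker\mathbf B_1$. The dimension $\beta$ of this space is the *cycle rank*.

A *cell* is an oriented simple cycle, which we identify with the unit flow around it. Given a spanning forest, every other edge $e$ closes a fundamental cycle $\boldsymbol\gamma_e$ with $\boldsymbol\gamma_e(e)=1$. Every circulation satisfies $\mathbf f=\sum_e\mathbf f(e)\boldsymbol\gamma_e$, where the sum runs over these edges.

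**Loss.** Let $\mathscr C$ be a cell complex with 1-skeleton $\mathcal G$. Its cells form the set $\mathscr C_2$ and the columns of the matrix $\mathbf B_2$. For a matrix $\mathbf F=[\mathbf f_1,\dots,\mathbf f_s]$ of circulations, the loss of [1] is the Frobenius norm of the harmonic component. Equivalently,
$$\operatorname{loss}(\mathscr C,\mathbf F)=\min_{\mathbf X}\|\mathbf F-\mathbf B_2\mathbf X\|_F .$$

## 3 Problem Formulation

We study the optimum of problem $\mathscr P_1$ of [1] on the worst input, with the error measured relative to the data:
$$\kappa_s(\mathcal G,\varepsilon)=\max_{\mathbf F}\ \min\big\{|\mathscr C_2|:\ \operatorname{loss}(\mathscr C,\mathbf F)\le\varepsilon\|\mathbf F\|_F\big\}.$$
Here $\mathbf F$ ranges over all $s$-tuples of circulations on $\mathcal G$. Let $\kappa_s(n,m,\varepsilon)$ be the maximum of $\kappa_s(\mathcal G,\varepsilon)$ over graphs with at most $n$ nodes and at most $m$ edges. Throughout, $3\le m\le\binom n2$ and $0<\varepsilon\le1/2$.

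In the *exact variant*, the entries of $\mathbf F$ are integers in $[-M,M]$, for an integer $M\ge1$, and the loss must be zero. To treat both variants together, we put
$$L=\begin{cases}s\log(1/\varepsilon)&\text{in the approximate variant,}\\ s\log(2M+1)&\text{in the exact variant,}\end{cases}\qquad\qquad\lambda=\frac{L}{\log(2L)}.$$
One may think of $L\ge1$ as the number of bits to be reproduced on each edge.

## 4 Algorithmic Approach

A cycle on $h$ nodes is described by about $\log h$ bits per node. Binary expansion uses only one of these bits, and our aim is to use a constant fraction of them. We first cut the graph into pieces in which a cycle can be rerouted in many ways. In a piece with $h$ nodes, we then expand the flow in base $\Theta(h)$ and spend $O(h)$ cells on each digit.

### 4.1 Decomposing the graph

Let $R$ be a path or cycle and $X$ a set of nodes. *Spokes from $X$ to $R$* are pairwise node-disjoint paths $Q_x$, $x\in X$, such that $Q_x$ starts at $x$ and meets $R$ exactly in its last node, its *foot*. If $x$ lies on $R$, then $Q_x$ is the single node $x$.

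A *suspended subgraph* of $\mathcal G$ is a nonempty subgraph $H$ without isolated nodes in which each edge is directed from a *tail* to a *head*. It comes with a cycle $R$ of $\mathcal G$, the *rim*, and with spokes in $\mathcal G$ from the set of heads to $R$, such that

1. no tail lies on $R$, and
2. the only node of $H$ on $Q_x$ is $x$.

A node may be the head of one edge and the tail of another. Rims and spokes may use any edges of $\mathcal G$.

**Lemma 1 (decomposition).** *The edges of a graph with $n$ nodes can be partitioned into a set $E_0$ and suspended subgraphs $H_i$ such that $|E_0|\le95n$ and $\sum_i|V(H_i)|\le45n$.*

The proof (Appendix A) stops a depth-first search as soon as the finished nodes contain a set $Y$ with few neighbors. One step earlier, all sets of finished nodes had many neighbors, and this provides the spokes. We charge the edges at $Y$ to $|Y|$, delete $Y$ and repeat.

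### 4.2 Encoding a flow on one piece

Use the directions of $H$ as reference orientations. A flow supported on $H$ is *balanced* if, at each node, its values on the outgoing edges sum to zero and so do its values on the incoming edges. Balanced flows are circulations.

**Lemma 2 (encoding).** *Let $H$ be a suspended subgraph with $h$ nodes, and let $K\ge1$. Every balanced integer flow $\mathbf g$ on $H$ with $\|\mathbf g\|_\infty\le K$ is an integer combination of at most $92h\,(2+\log K/\log h)$ cells of $\mathcal G$.*

Two edges with a common tail give a detour from the rim, and $\mathbf g$ is a combination of the changes these detours make. One cell can take many disjoint detours, but it gives all of them the same coefficient. We therefore write each digit $a$ of a required coefficient as $(a+b)-b$. We choose the shifts $b$ so that detours receiving the same coefficient never collide. Appendix B gives the details.

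### 4.3 Assembling the complex

On each piece we split off a balanced flow, round it and apply Lemma 2. The part that is not split off is a circulation on few edges, for which we use a cycle basis. Rounding separately in each piece avoids any dependence on $\log n$.

**Lemma 3 (assembly).** *Suppose that the edges of $\mathcal G$ are partitioned into a set $E_0$ and suspended subgraphs with $h_1,h_2,\dots$ nodes. Then, in both variants,*
$$|E_0|+650\sum_i h_i\Big(s+\frac{L}{\log h_i}\Big)$$
*cells suffice. In the exact variant, the coefficients can be chosen to be integers.*

The proof is in Appendix C.

## 5 Theoretical Considerations

### 5.1 The worst-case number of cells

**Theorem 1.** *There are absolute constants $c,C>0$ such that*
$$c\min\{m,\ n\lambda\}\ \le\ \kappa_s(n,m,\varepsilon)\ \le\ C\min\{m,\ n(s+\lambda)\}.$$
*In particular, $\kappa_s(n,m,\varepsilon)=\Theta(\min\{m,n\lambda\})$ whenever $s\le1/\varepsilon$. For all $s$, the two bounds differ by a factor $O(\log 2s)$.*

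**Theorem 2.** *In the exact variant, on any graph with at most $n$ nodes and $m$ edges, the $s$ flows are integer combinations of a common set of $O(\min\{m,n(s+\lambda)\})$ cells. Some inputs require $\Omega(\min\{m,n\lambda\})$ cells, even with real coefficients. The bounds match whenever $s\le2M+1$.*

The case $s=1$ gives the bounds stated in the introduction. Appendices C and D prove both theorems, along the following lines.

A piece with $h$ nodes costs $O(h)$ cells per node with a cycle basis, and $O(s+L/\log h)$ cells per node with our encoding. The terms $h$ and $L/\log h$ meet at $h\approx\lambda$, which gives the upper bounds. The lower bounds come from disjoint cliques of about that size. Such a clique has only $2^{O(L)}$ cycles, and counting shows that a constant fraction of its cycle rank is needed.

### 5.2 Time complexity

For rational input, the construction is deterministic and runs in polynomial time. The decomposition has at most $n$ rounds. Each uses one depth-first search and at most $n$ bipartite matching computations, which return either the required matching or a set violating Hall's condition. The remaining steps compute spanning forests, round numbers, and color $O(h^2)$ detours greedily for each digit of each flow. If the result has more than $m$ cells, we return a cycle basis instead.

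## 6 Examples

### 6.1 Complete graphs and grids

The worst graphs in Theorem 1 consist of small cliques. On the complete graph, and on square grids such as the street networks that motivate [1], high accuracy is cheaper.

**Proposition 3.** *For a single flow:*

1. $\kappa_1(K_n,\varepsilon)=\Theta\big(\min\{n^2,\ n+n\log(1/\varepsilon)/\log n\}\big)$.
2. *On a square grid $\mathcal G$ with $n\ge9$ nodes, $\kappa_1(\mathcal G,\varepsilon)$ is $O(\log(n/\varepsilon))$ and $\Omega(\min\{n,\log(1/\varepsilon)\})$.*

So even gradient-free noise can be fitted to relative error $n^{-10}$ by $O(n)$ cells on $K_n$, and by $O(\log n)$ cells on a grid.

### 6.2 Comparison with the greedy heuristic

In each iteration, the maximum spanning tree heuristic of [1] weights the edges by their absolute harmonic flow and computes a maximum spanning tree. It scores each fundamental cycle by the absolute flow around it divided by its length. Among the $k$ cycles with the highest scores, it adds the one that minimizes the loss.

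**Proposition 4.** *Let $p\ge5$ be odd and $n=3p$. There is a circulation on $K_{p,p,p}$ for which this algorithm, with any $1\le k\le(p-2)/3$, needs more than $n^2/54$ cells to reach relative error $1/2$.*

Our algorithm uses $O(n)$ cells on the same input. Both propositions are proved in Appendix E.

## 7 Conclusion

We determined the worst-case number of cells needed to represent an edge flow, and gave an efficient algorithm that attains it. The result provides a baseline for cell inference: a fit with this many cells exists for all data, so it is not in itself evidence of structure.

Our constants are large, and we make no claim about practical performance. The bounds concern $|\mathscr C_2|$. They cannot extend to $\|\mathbf B_2\|_0$, since every edge with significant flow must lie on a cell. One gap remains: for fixed $\varepsilon$, growing $s$ and sufficiently many edges, the answer lies between the orders $ns/\log s$ and $ns$, and we have not determined it.

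## Appendix A: Decomposition Proof

For a node set $A$, let $\Gamma(A)$ be the set of nodes with a neighbor in $A$. It may intersect $A$. Put $N[A]=A\cup\Gamma(A)$.

**Lemma 4.** *Every nonempty graph contains a node set $Y$, a node $v\in Y$ and a path $P$ with $V(P)\cap Y=\{v\}$ such that $|N[Y]|\le5|Y|$. Moreover, $N[Y]$ can be colored with four colors so that the union of any two color classes has spokes to $P$.*

*Proof.* Call a set $D$ *expanding* if $|\Gamma(A)|\ge4|A|$ for all $A\subseteq D$. The empty set is expanding, and a connected component is not.

Run a depth-first search from any node. Let $v$ be the first node whose finishing makes the set of finished nodes non-expanding. Just before $v$ finishes, let $D$ be the set of finished nodes and $P$ the path formed by the stack. Then $P$ ends in $v$ and is disjoint from $D$. All neighbors of $D\cup\{v\}$ have been discovered, so they lie in $D\cup V(P)$.

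Choose $Y\subseteq D\cup\{v\}$ with $|\Gamma(Y)|<4|Y|$. Since $D$ is expanding, $v\in Y$. Hence $V(P)\cap Y=\{v\}$, $|N[Y]|\le5|Y|$ and $N[Y]\subseteq D\cup V(P)$.

Apply Hall's marriage theorem to four copies of each node of $D$. This gives injections $\pi_1,\dots,\pi_4:D\to D\cup V(P)$ with disjoint images, such that $\pi_i(u)$ is adjacent to $u$. Give color $i$ to the image of $\pi_i$, and color 1 to all nodes outside the four images.

Fix two colors, and let $a,b$ be the other two. From each $x\in N[Y]$ that has one of the fixed colors, follow the walk
$$x,\quad\pi_a(x),\quad\pi_b(\pi_a(x)),\quad\pi_b^2(\pi_a(x)),\quad\dots$$
and stop at its first node on $P$. Until then the walk stays in $D$, so it is well defined.

We claim that no node occurs twice in these walks. The color of a node determines whether its position in a walk is $0$, $1$, or at least $2$. A node can occur in position $0$ only once. So two distinct occurrences of a node both have positive positions, and they are produced by the same injection. Their predecessors are then two distinct occurrences of one node at smaller positions. This descent cannot continue forever, which proves the claim.

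The walks are therefore finite, disjoint paths that end on $P$. They are the required spokes. ∎

*Proof of Lemma 1.* Apply Lemma 4 to the current graph, distribute the edges incident with $Y$ as described below, delete $Y$ and repeat. The sets $Y$ partition the nodes. It thus suffices to show that one round adds at most $95|Y|$ edges to $E_0$, and creates suspended subgraphs with at most $45|Y|$ nodes in total.

**Splitting by colors.** Put the at most $5|Y|$ edges at $v$ into $E_0$. Every other edge incident with $Y$ has an end in $Y\setminus\{v\}$. Choose such an end as its tail, so that no tail lies on $P$. Assign the edge to one of the six pairs of colors that contains the colors of both its ends.

This gives at most six graphs $J$, taken without isolated nodes. Each has spokes from all of $V(J)$ to $P$. As each color lies in three pairs, $\sum_J|V(J)|\le15|Y|$.

**Splitting into intervals.** Fix $J$, and number its nodes $x_1,\dots,x_h$ in the order of their feet on $P$. Put $t_0=0$. While $t_{j-1}<h$, let $t_j$ be the maximum of $t_{j-1}+1$ and the indices of all $J$-neighbors of $x_1,\dots,x_{t_{j-1}}$. The sets $I_j=\{x_l:t_{j-1}<l\le t_j\}$ partition $V(J)$, and each edge of $J$ has its ends in equal or consecutive sets.

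Let $J_j$ be formed by the edges of $J$ with head in $I_j$. Its nodes lie in $I_{j-1}\cup I_j\cup I_{j+1}$, so $\sum_j|V(J_j)|\le3|V(J)|$.

**Closing a rim.** If $|I_j|=1$, then $J_j$ is empty or a star, and we put its edges into $E_0$. Otherwise, by the definition of $t_j$, there is an edge $x_ux_{t_j}$ of $J$ with $u\le t_{j-1}\le t_j-2$. The spokes of $x_u$ and $x_{t_j}$, together with the part of $P$ between their feet, form a path with at least two edges. The edge $x_ux_{t_j}$ closes this path to a simple cycle $R$.

Put the at most $2|V(J_j)|$ edges of $J_j$ incident with $x_u$ or $x_{t_j}$ into $E_0$. Let $H$ be formed by the remaining edges of $J_j$, if there are any. We check that $H$ is suspended with rim $R$.

Every head of $H$ is a node $x_l$ with $u<l<t_j$, so its spoke meets $R$ exactly in its foot. Every node of $J$ lies on its own spoke, and these spokes are disjoint. This gives condition 2. It also shows that the tails of $H$ avoid the two spokes contained in $R$. Since they avoid $P$ as well, condition 1 holds.

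**Counting.** Over all $J$ and $j$, we have $\sum|V(J_j)|\le45|Y|$. At most $5|Y|+2\cdot45|Y|=95|Y|$ edges enter $E_0$. ∎

## Appendix B: Encoding Proof

*Proof of Lemma 2.* Orient the rim $R$, and let $\mathbf r$ be the unit flow around it. Deleting one edge of $R$ leaves a directed path $R'$. Order the heads by the positions of their feet on $R'$. For a head $x$, let $\mathbf p_x$ be the unit flow that runs from the start of $R'$ to the foot of $Q_x$, and then along $Q_x$ to $x$. For an edge $y\to x$ of $H$, let $\mathbf e_{yx}$ be the unit flow on it.

**Expanding in detours.** A *wedge* is a triple $w=(x,y,x')$ in which $x<x'$ are consecutive among the out-neighbors of $y$ in $H$. Its *interval* is the closed interval $[x,x']$ in the order of the heads. Put
$$\mathbf z_w=(\mathbf e_{yx'}-\mathbf p_{x'})-(\mathbf e_{yx}-\mathbf p_x).$$
Adding $\mathbf z_w$ to $\mathbf r$ replaces the arc of $R'$ between the two feet by the detour through $Q_x$, $y$ and $Q_{x'}$. By conditions 1 and 2, this detour is a path that meets $R$ only in its ends.

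Let $y$ have out-neighbors $x_1<\dots<x_d$. For $w=(x_i,y,x_{i+1})$, put $c_w=-\sum_{l\le i}\mathbf g(yx_l)$. The values of $\mathbf g$ on the edges leaving $y$ sum to zero. Summation by parts therefore shows that the sum of $c_w\mathbf z_w$ over these wedges is $\sum_i\mathbf g(yx_i)(\mathbf e_{yx_i}-\mathbf p_{x_i})$.

Now sum over $y$. The terms $\mathbf p_x$ cancel, because the values on the edges entering $x$ sum to zero. Hence
$$\mathbf g=\sum_wc_w\mathbf z_w,\qquad c_w\in\mathbb Z,\quad|c_w|\le hK.\tag{1}$$

**Taking many detours at once.** Two wedges *conflict* if they share a node or their intervals intersect. Let $W$ be a set of wedges without conflicts. The arcs they replace are disjoint. Their detours are disjoint too, by condition 2 and the disjointness of the spokes. Thus
$$\mathbf r+\sum_{w\in W}\mathbf z_w\quad\text{is a cell.}\tag{2}$$

Sort the wedges by the left ends of their intervals, breaking ties arbitrarily. If the interval of an earlier wedge meets that of $w=(x,y,x')$, then it contains $x$. For each middle node, at most two wedges have $x$ in their interval, which gives at most $2h$ such wedges. Moreover, each node belongs to at most $3h$ wedges, so at most $9h$ wedges share a node with $w$. In total, $w$ conflicts with at most $11h$ earlier wedges.

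**Encoding one digit.** Let $q=23h$, and let $a_w$ be integers with $|a_w|<q$. Going through the wedges in order, choose $b_w\in\{0,\dots,q-1\}$ such that
$$b_w\ne b_{w'}\qquad\text{and}\qquad a_w+b_w\ne a_{w'}+b_{w'}$$
for every earlier wedge $w'$ that conflicts with $w$. At most $22h<q$ values are excluded, so this is possible. Then
$$\sum_wa_w\mathbf z_w=\sum_{t=1-q}^{2q-2}t\sum_{w:\,a_w+b_w=t}\mathbf z_w\ -\ \sum_{t=0}^{q-1}t\sum_{w:\,b_w=t}\mathbf z_w .$$
Each of the $4q-2$ inner sums runs over a set without conflicts. By (2), it equals a cell minus $\mathbf r$. So $\sum_wa_w\mathbf z_w$ is an integer combination of at most $4q=92h$ cells.

**Encoding all digits.** Write each $|c_w|$ from (1) in base $q$, and give its digits the sign of $c_w$. Since $|c_w|<qK$, there are at most $1+\lceil\log K/\log q\rceil\le2+\log K/\log h$ digit positions. Applying the previous step to each position proves the lemma. ∎

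## Appendix C: Upper Bound Proofs

*Proof of Lemma 3.* Let $H$ be one of the suspended subgraphs, with $h\ge2$ nodes and hence at most $h^2/2$ edges. Split each node into one copy for its outgoing edges and one for its incoming edges. The circulations of this split graph are exactly the balanced flows on $H$.

Fix a spanning forest $T_H$ of the split graph. It has at most $2h$ edges. For each other edge $e$, its fundamental cycle in the split graph gives a balanced flow $\boldsymbol\gamma_e$ on $H$, with entries in $\{0,\pm1\}$ and $\|\boldsymbol\gamma_e\|_2\le\sqrt{2h}$. For a column $\mathbf f$ of $\mathbf F$, put
$$\mathbf f_H=\sum_{e\in E(H)\setminus T_H}\mathbf f(e)\boldsymbol\gamma_e,\qquad\qquad\mathbf f_0=\mathbf f-\sum_H\mathbf f_H .$$
Then $\mathbf f_0$ is a circulation on the subgraph with edge set $E_0\cup\bigcup_HT_H$. We add a fundamental cycle basis of this subgraph to the complex. It has at most $|E_0|+2\sum_ih_i$ cells and represents $\mathbf f_0$ for every column, with integer coefficients if $\mathbf f$ is integral.

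In the exact variant, $\mathbf f_H$ is a balanced integer flow with entries bounded by $h^2M$. Lemma 2 represents it with at most $92h(4+\log M/\log h)$ cells.

In the approximate variant, let $\mu_H=\max_{e\in E(H)}|\mathbf f(e)|$. If $\mu_H=0$, then $\mathbf f_H=0$. Otherwise put $\delta=\varepsilon\mu_H/h^3$, round each $\mathbf f(e)/\delta$ toward zero to an integer $k_e$, and let $\mathbf g=\sum_{e\in E(H)\setminus T_H}k_e\boldsymbol\gamma_e$. Then
$$\|\mathbf g\|_\infty\le\frac{h^5}{\varepsilon},\qquad\qquad\|\mathbf f_H-\delta\mathbf g\|_2\le\frac{h^2}{2}\,\delta\sqrt{2h}\le\varepsilon\mu_H .$$
Lemma 2 represents $\delta\mathbf g$ with at most $92h(7+\log(1/\varepsilon)/\log h)$ cells. The errors of different pieces have disjoint supports. So the total squared error for this column is at most $\varepsilon^2\sum_H\mu_H^2\le\varepsilon^2\|\mathbf f\|_2^2$.

In both variants, summing over the $s$ columns shows that $H$ contributes at most
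$$2h+92h\Big(7s+\frac L{\log h}\Big)\le650h\Big(s+\frac L{\log h}\Big)$$
cells. ∎

*Proof of the upper bounds in Theorems 1 and 2.* A fundamental cycle basis gives the bound $m$.

For the other bound, take the partition of Lemma 1 and move every piece with $h<\sqrt{2L}$ nodes into $E_0$. Such a piece has at most $h\sqrt{2L}/2\le2\lambda h$ edges, because $\log(2L)\le2\sqrt{2L}$. Every remaining piece satisfies $L/\log h\le2\lambda$. By Lemma 3, the number of cells is at most
$$95n+45n\cdot650\,(s+2\lambda)=O(n(s+\lambda)).$$

To compare $s$ with $\lambda$, put $\ell=L/s\ge1$. Then $s/\lambda=(1+\log s+\log\ell)/\ell$. This is at most $2+\log s$ in general, and at most $3$ if $s\le2^\ell$. Since $2^\ell$ equals $1/\varepsilon$ or $2M+1$, respectively, the claims on matching bounds follow. ∎

## Appendix D: Lower Bound Proofs

**Lemma 5.** *Let $\mathcal G$ have cycle rank $\beta\ge1$ and fewer than $\nu$ simple cycles, and let $L=s\log(1/\varepsilon)$. There is an $s$-tuple $\mathbf F$ of circulations with $\|\mathbf F\|_F=1$ such that $\operatorname{loss}(\mathscr C,\mathbf F)^2>2\varepsilon^2$ whenever*
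$$|\mathscr C_2|\le\min\Big\{\frac\beta4,\ \frac{\beta L}{17\log\nu}\Big\}.$$

*Proof.* Let $\mathbf F$ be a standard Gaussian vector in $(\ker\mathbf B_1)^s$, and fix a complex of the stated size. Then $U=\operatorname{loss}(\mathscr C,\mathbf F)^2$ and $V=\|\mathbf F\|_F^2-U$ are independent chi-squared variables. They have $u\ge3\beta s/4$ and $v\le\beta s/4$ degrees of freedom, respectively.

Since $\varepsilon\le1/2$, the event $U\le2\varepsilon^2(U+V)$ implies $U\le4\varepsilon^2V$. By Markov's inequality, its probability is at most
$$\mathbb E\exp\Big(\frac V4-\frac U{16\varepsilon^2}\Big)=2^{v/2}\Big(1+\frac1{8\varepsilon^2}\Big)^{-u/2}\le\varepsilon^{u/4-v/2}\le\varepsilon^{\beta s/16}=2^{-\beta L/16}.$$
Here we used $2\le1/\varepsilon$ and $1+1/(8\varepsilon^2)\ge1/(\sqrt2\,\varepsilon)\ge\varepsilon^{-1/2}$.

There are at most $\nu^k$ sets of at most $k$ cycles, so at most $2^{\beta L/17}$ complexes have the stated size. With positive probability, the event fails for all of them. Normalize such an $\mathbf F$. ∎

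*Proof of the lower bounds in Theorems 1 and 2.* Let $d$ be the largest integer with
$$d\le n,\qquad\binom d2\le m,\qquad d\log d\le5L .$$
The value $3$ satisfies these conditions, so $d\ge3$. Let $\mathcal G$ consist of $t=\lfloor\min\{n/d,\ m/\binom d2\}\rfloor\ge1$ disjoint copies of $K_d$. Then $td^2\ge\frac12\min\{nd,m\}$.

The integer $d+1$ violates one of the three conditions. If it violates the first or the second, then $nd\ge m$. If it violates the third, then $d\ge\lambda$, since otherwise $d+1\le2\lambda\le2L$ and $(d+1)\log(d+1)\le2L$. Hence
$$td^2\ge\tfrac12\min\{m,n\lambda\},$$
and it suffices to show that $\Omega(td^2)$ cells are needed. Note that $K_d$ has fewer than $d^d\le2^{5L}$ cycles and has cycle rank $\beta=\binom{d-1}2\ge d^2/9$. Every cell of $\mathcal G$ lies in a single copy.

**Approximate variant.** Place the flows of Lemma 5 on each copy, so that $\|\mathbf F\|_F^2=t$. A copy with at most $\beta/85$ cells contributes more than $2\varepsilon^2$ to the squared loss. If the squared loss is at most $\varepsilon^2t$, then more than half of the copies have more than $\beta/85$ cells. The complex therefore has more than $t\beta/170$ cells.

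**Exact variant.** Let $p=\lfloor d/3\rfloor\ge d/5$. Choose distinct nodes $A_i,B_i,C_i$ of $K_d$ for $i\in\mathbb Z_p$. The $p^2$ triangles $A_iB_jC_{i+j}$ are edge-disjoint. Giving them integer coefficients in $[-M,M]$ yields $2^{Lp^2}$ admissible $s$-tuples of flows.

A vector in a fixed subspace of dimension at most $k$ is determined by at most $k$ fixed coordinates. So a set of at most $k$ cells represents at most $2^{Lk}$ of these tuples. There are at most $2^{5Lk}$ such sets. To represent every tuple with at most $k$ cells, we thus need $6k\ge p^2$. Hence some tuple requires at least $d^2/150$ cells, and we place it on every copy. ∎

## Appendix E: Proofs for the Examples

*Proof of Proposition 3(1).* We may assume $n\ge16$. Split the nodes into five parts whose sizes differ by at most one. Assign each edge to a pair of parts containing both its ends, and direct it arbitrarily. Each of the ten resulting graphs has between $2\lfloor n/5\rfloor$ and $n/2$ nodes. It is suspended, with a rim through the other three parts and a matching as spokes. Lemma 3 and the cycle basis bound give the upper bound.

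Lemma 5 with $\nu=n^n$ gives the lower bound $\Omega(\min\{n^2,\ n\log(1/\varepsilon)/\log n\})$. For the bound $\Omega(n)$, fix two nodes and an even number $p\ge n-3$ of paths of length two between them. Send a unit flow forward along half of these paths and backward along the others. A cell contains at most four of their $2p$ edges. Relative error at most $1/2$ requires covering three quarters of these edges, and thus at least $3p/8$ cells. ∎

*Proof of Proposition 3(2).* Let the grid have $a\times a$ square faces, where $a\ge2$. It has $\beta=a^2$ and fewer than $2^\beta$ cycles, so Lemma 5 gives the lower bound.

For a set $S$ of faces, let $\partial S$ be the sum of their counterclockwise boundaries. We first show that $\partial S$ is a signed sum of at most 24 cells.

For $j\in\{0,1,2\}$, let $U$ consist of the leftmost column and all rows with index congruent to $j$ modulo 3. Let $W$ consist of the faces outside that column that lie directly above one of these rows. For any $S'\subseteq W$, the region $U\cup S'$ is a closed disk. Indeed, add the column from bottom to top, then each row from left to right, and then $S'$ from left to right. Each face after the first meets the previous region in one side or in two adjacent sides. Hence $\partial S'=\partial(U\cup S')-\partial U$ is a difference of two cells.

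The three choices of $j$, combined with horizontal and vertical reflections, give twelve sets $W$ that cover all faces. Partitioning $S$ among them proves the claim.

Every circulation $\mathbf f\ne0$ can be written as $\sum_u\varphi(u)\,\partial\{u\}$, where $u$ runs over the faces. The flow on an edge is the difference of the potentials on its two sides, with potential zero outside the grid. So $|\varphi(u)|\le a\|\mathbf f\|_2$. Round $\varphi$ toward zero to multiples of $\delta=\varepsilon\|\mathbf f\|_2/(2a^2)$. This causes an error of at most $2a^2\delta=\varepsilon\|\mathbf f\|_2$. The multipliers are integers bounded by $2a^3/\varepsilon$. Expanding their positive and negative parts in binary expresses the rounded flow through $O(\log(n/\varepsilon))$ flows of the form $\partial S$. ∎

*Proof of Proposition 4.* Index the three parts by $\mathbb Z_p$. For $0\le i,j<p$, let $\boldsymbol\tau_{jp+i}$ be the oriented triangle $A_iB_{i+j}C_{i+2j}$. As $p$ is odd, these triangles partition the edges.

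Any $p-2$ consecutive triangles are node-disjoint. Indeed, if two triangle indices differ by $\Delta\in[1,p-3]$, then the node indices in each part differ by $\Delta$, $\Delta+1$ or $\Delta+2$ modulo $p$.

Put $a_t=2p^2-t$ and $\mathbf f=\sum_{t=0}^{p^2-1}a_t\boldsymbol\tau_t$. Suppose that the algorithm has chosen $\boldsymbol\tau_0,\dots,\boldsymbol\tau_{t-1}$, where $t\le p^2/6$. We show that it chooses $\boldsymbol\tau_t$ next.

The current harmonic flow is $\sum_{u\ge t}a_u\boldsymbol\tau_u$. Call the edges of $\boldsymbol\tau_t,\dots,\boldsymbol\tau_{t+p-3}$ *heavy*. All other edges carry an absolute flow of at most $a_t-(p-2)$, which is less than the flow on any heavy edge. So every maximum spanning tree contains two edges of each heavy triangle. Each heavy triangle $\boldsymbol\tau_u$ is therefore a fundamental cycle, with score $a_u$.

No other cycle has three consecutive heavy edges. At least a third of its edges are thus not heavy, and its score is at most $a_t-(p-2)/3<a_{t+k-1}$. The candidates are therefore $\boldsymbol\tau_t,\dots,\boldsymbol\tau_{t+k-1}$. Adding $\boldsymbol\tau_u$ lowers the squared loss by $3a_u^2$, so the algorithm chooses $\boldsymbol\tau_t$.

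By induction, at most $p^2/6$ iterations lower the squared loss by at most $(p^2/6)\cdot12p^4=2p^6$. Since $\|\mathbf f\|_2^2>3p^6$, the relative error still exceeds $1/\sqrt3>1/2$. The algorithm thus needs more than $p^2/6=n^2/54$ cells. ∎
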